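# On the Expressive Power of PLFC over the Unit Interval: Third-Order Arithmetic from Five Fuzzy Sets, and a Decidable Fragment

Claude

*Autonomous unpublished manuscript*

**Abstract**

PLFC is a clausal possibilistic logic with fuzzy constants and variable weights. It has no equality, function symbols or arithmetic. We determine what it expresses over the domain $[0,1]$, with every point named. For each rational $\theta\in(0,1)$ we give a context of five trapezoidal fuzzy sets in which (i) for worlds of possibility above $1-\theta$, finite Horn bases with auxiliary predicates express exactly existential second-order logic over the reals; and (ii) refutation at any rational degree $0<\alpha\le\theta$ is $\Pi^2_1$-complete, and the consistency of one fixed base is equivalent to the continuum hypothesis. The bases in (ii) have width three, where width counts the variables of a clause plus the fuzzy constants of one literal. We also show that (iii) at width two, in every context of rational trapezoids, the inconsistency degree is a rational number that can be computed from the base.

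## 1 INTRODUCTION

Possibilistic logic attaches certainty degrees to classical formulas, and it inherits a complete resolution method from classical logic [Dubois et al., 1994]. Its extension PLFC allows fuzzy sets both as arguments of predicates and as variable weights [Dubois et al., 1998]. A semantics and a sound refutation procedure for PLFC were given in [Alsinet et al., 1999], which leaves three tasks open: adding computable functions, obtaining completeness, and controlling the cost of proof search. Behind all three lies the question of what a finite PLFC base can say. We answer it for a fixed context of five trapezoids and for certainty degrees up to a threshold $\theta<1$, which can be chosen arbitrarily. We show that (i) Horn bases already express all of existential second-order logic over the reals, so computable functions can be eliminated; (ii) entailment is complete for the universal fragment of third-order arithmetic, depends on the axioms of set theory, and escapes even definable calculi with uncountable proofs; and (iii) these phenomena start at width three, since refutation at width two is decidable in every trapezoidal context.

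Complete calculi are known for Horn rules in a different possibilistic logic, built on Gödel logic [Alsinet and Godo, 2000]; see [Alsinet et al., 2002] for a comparison with PLFC. Some truth-functional fuzzy predicate logics are not arithmetical [Montagna, 2001]. The closest result we know of is the $\Pi^2_1$-completeness of first-order probability logics [Abadi and Halpern, 1994]. Those logics have real addition and multiplication in their syntax. In PLFC predicates are crisp and degrees are combined only by min and max, so even equality has to be recovered from the shapes of the fuzzy sets.

Section 2 recalls the semantics. Section 3 recovers equality, and Section 4 characterizes the expressive power. Section 5 draws the consequences for entailment, and Section 6 gives the decision method for width two. All proofs are in the Appendix.

## 2 PLFC OVER THE UNIT INTERVAL

We use the semantics of [Alsinet et al., 1999] with one sort, whose domain is $U=[0,1]$. Every point of $U$ is named by a precise constant, as is the case for the range of prices in Example 1 of that paper. A *trapezoidal context* interprets each fuzzy constant by a trapezoid $[t_1;t_2;t_3;t_4]$ with rational parameters, restricted to $U$ and normalized there. We write $F$ both for a fuzzy constant and for its membership function.

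A *base* is a finite set of clauses $(\varphi,f)$. Here $\varphi$ is a disjunction of literals whose arguments are variables, rational precise constants or fuzzy constants. The weight $f$ is a max-min combination of rationals in $[0,1]$ and of terms $F(x)$.

A *world* $w$ interprets each predicate by a crisp relation on $U$. A ground literal without fuzzy constants has value 0 or 1. In general, its value is the supremum, over the ways of filling its fuzzy positions that make it true, of the least membership degree used. For instance,

$$w(p(a,F))=\sup\{F(u): p(a,u)\text{ holds in }w\},$$

where $\sup\emptyset=0$. Disjunction is evaluated by max. A possibility distribution $\pi$ on worlds satisfies $(\varphi,f)$ if, for all values $\bar a$ of the variables,

$$\inf_w\max\bigl(1-\pi(w),\,w(\varphi(\bar a))\bigr)\ \ge\ f(\bar a).$$

We write $K\models(\varphi,f)$ if every model of $K$ satisfies $(\varphi,f)$. As graded refutation requires, models need not be normalized. We call $K$ *consistent* if it has a normalized model.

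**Definition 1 (Admissible world)** *Let $t\in[0,1]$. A world $w$ is $t$-admissible for $K$ if, for every $(\varphi,f)\in K$ and every $\bar a$,*

$$f(\bar a)>t\quad\text{implies}\quad w(\varphi(\bar a))\ge f(\bar a).$$

*The inconsistency degree $\mathrm{Inc}(K)$ is the infimum of those $t$ for which such a world exists.*

A $t$-admissible world is also $t'$-admissible for every $t'\ge t$.

**Proposition 1** *A distribution $\pi$ is a model of $K$ iff each world $w$ is $(1-\pi(w))$-admissible. Consequently:*

*(i) for ground $\varphi$, $K\models(\varphi,\alpha)$ iff $w(\varphi)\ge\alpha$ for every $w$ that is $t$-admissible for some $t<\alpha$;*

*(ii) $K\models(\bot,\alpha)$ iff $\alpha\le\mathrm{Inc}(K)$;*

*(iii) $K$ is consistent iff it has a $0$-admissible world, and in that case (i) also holds when only normalized models are allowed.*

**Definition 2 (Width)** *The width of a clause is the number of its variables, including those of its weight, plus the largest number of occurrences of fuzzy constants in one of its literals. A base has width $k$ if all its clauses have width at most $k$. It is Horn if each clause has at most one positive literal.*

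Horn clauses of weight 1 without fuzzy constants will be written as facts or implications. For $t<1$, admissibility requires them to be classically true.

## 3 FROM VARIABLE WEIGHTS TO EQUALITY

Fix a rational $\theta\in(0,1)$. The context $\mathcal C_\theta$ consists of five continuous fuzzy sets:

$$A(x)=\theta+(1-\theta)x,\qquad B(x)=1-(1-\theta)x,$$

$$C(x)=\min(1,\theta+2(1-\theta)x),\qquad D(x)=\max(0,1-2(1-\theta)x),$$

$$E(x)=\max(0,1-2x).$$

For $\theta=\frac12$ these are the trapezoids $[-1;1;1;1]$, $[0;0;0;2]$, $[-\frac12;\frac12;1;1]$, $[0;0;0;1]$ and $[0;0;0;\frac12]$.

**Example 1** Let $\theta=\frac12$ and $t<\frac12$. At $x=\frac14$ the clause $(r(x,A),C(x))$ has weight $\frac34$. It forces the points $u$ with $r(\frac14,u)$ to have supremum at least $\frac12$. The clause $(r(x,B),\max(\frac12,D(x)))$ forces their infimum to be at most $\frac12$. If these points were known to coincide, $r$ would send $\frac14$ exactly to $\frac12$. But there is no equality with which to say so. □

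The way out is to introduce a predicate $e$ that pretends to be equality, and to magnify its mistakes until one of them becomes visible. Let

$$g(x)=\min(1,2x),\qquad n(x)=1-x.$$

These maps satisfy

$$A(g(x))=C(x),\quad B(g(x))=\max(\theta,D(x)),\quad A(n(x))=B(x),\quad B(n(x))=A(x).\tag{1}$$

Let $K_0$ be the following Horn base of width three, where $h$ ranges over $g$ and $n$:

c1: $(r_g(x,A),\ C(x))$

c2: $(r_g(x,B),\ \max(\theta,D(x)))$

c3: $(r_n(x,A),\ B(x))$

c4: $(r_n(x,B),\ A(x))$

c5: $e(x,x)$

c6: $e(x,y)\to e(y,x)$

c7: $e(x,y)\wedge r_h(x,u)\to e_h(u,y)$

c8: $e_h(u,y)\wedge r_h(y,v)\to e(u,v)$

c9: $(\neg e(x,y)\vee\neg r_n(y,v),\ \min(E(x),E(v)))$

**Theorem 1 (Rigidity)** *If $t<\theta$, every $t$-admissible world for $K_0$ interprets $e$ as equality on $U$, and $r_g,r_n$ as the graphs of $g,n$. Conversely, these relations extend to a $0$-admissible world.*

## 4 CHARACTERIZING PLFC

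Let $\mathfrak R=(U;0,1,\mathrm{av},\cdot)$, where $\mathrm{av}(x,y)=(x+y)/2$ and $\cdot$ is multiplication. In $\mathfrak R$ the order is definable, since $x\le y$ iff $\exists z\,(x=z\cdot y)$. So is every polynomial inequality with rational coefficients, after rearranging its terms and scaling by a power of $\frac12$.

An *existential second-order (ESO) formula* has the form $\exists\bar Q\,\Psi$. Here $\bar Q$ ranges over arbitrary relations and functions on $U$, and $\Psi$ is a first-order formula over $\mathfrak R$, with equality. We translate such formulas into PLFC by first obtaining the arithmetic and then the logical connectives.

### 4.1 ARITHMETIC

Consider the following equations in unknown functions $b_0,b_1,b_2:U\to U$ and $\mathrm{av},\cdot:U^2\to U$. Recursions of this kind go back to [de Rham, 1957]; see also [Escardó and Simpson, 2001].

$$g(b_0x)=x,\qquad g(n(b_0x))=1,\qquad b_2x=n(b_0(nx)),$$

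$$b_1(b_0x)=b_0(b_2x),\qquad b_1(b_2x)=b_2(b_0x),$$

$$\mathrm{av}(b_ix,b_jy)=b_{(i+j)/2}(\mathrm{av}(x,y))\qquad(i,j\in\{0,2\}),$$

$$(b_0x)\cdot y=b_0(x\cdot y),\qquad (b_2x)\cdot y=\mathrm{av}(y,x\cdot y).$$

**Proposition 2** *These equations have exactly one solution. In it $b_i(x)=i/4+x/2$, and $\mathrm{av}$ and $\cdot$ are the operations of $\mathfrak R$.*

### 4.2 UNIVERSAL SENTENCES

Let $\chi(\bar x)$ be a quantifier-free formula with equality, built from $g,n,0,1$ and some *further* function and predicate symbols. We represent equality by $e$ and each function $h$ by its graph $r_h$. The base $K(\chi)$ consists of $K_0$ and the following Horn clauses.

1. For each further function symbol $h$:
$$(r_h(\bar y,A),\theta),\qquad r_h(\bar y,u)\wedge r_h(\bar y,v)\to e(u,v).$$

2. For each term $\tau$ in $\chi$ that is a variable, 0 or 1, the fact $v_\tau(\bar x,\tau)$. For each term $\tau=h(\tau_1,\dots,\tau_k)$ in $\chi$:
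$$\textstyle\bigwedge_i v_{\tau_i}(\bar x,u_i)\wedge r_h(\bar u,u)\to v_\tau(\bar x,u).$$

3. For each atom $\gamma=p(\tau_1,\dots,\tau_k)$ of $\chi$, the clause $(c_\gamma(\bar x,A),\theta)$ and
$$c_\gamma(\bar x,u)\wedge r_g(u,1)\to\gamma^1(\bar x),$$
$$c_\gamma(\bar x,u)\wedge r_n(u,v)\wedge r_g(v,1)\to\gamma^0(\bar x),$$
$$\textstyle\gamma^1(\bar x)\wedge\bigwedge_i v_{\tau_i}(\bar x,u_i)\to p(\bar u),$$
$$\textstyle\gamma^0(\bar x)\wedge\bigwedge_i v_{\tau_i}(\bar x,u_i)\wedge p(\bar u)\to\bot.$$

4. For each truth assignment $\nu$ to the atoms that falsifies $\chi$:
$$\textstyle\bigwedge_\gamma\gamma^{\nu(\gamma)}(\bar x)\to\bot.$$

Disjunction is thus simulated by the choice of a witness in the upper or the lower half of $U$.

**Proposition 3** *Let $t<\theta$. The $t$-admissible worlds for $K(\chi)$, restricted to the further symbols, are exactly the interpretations on $U$ that satisfy $\forall\bar x\,\chi$. If $\bar x$ is a single variable and the further symbols have arity at most one, then $K(\chi)$ has width three.*

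### 4.3 THE CHARACTERIZATION

**Theorem 2 (Expressive power)** *Let $\bar p$ be a list of predicates.*

*(i) From a base $K$ in any trapezoidal context one can compute an ESO formula $\Phi(t,\bar p)$ that holds exactly when $\bar p$ extends to a $t$-admissible world for $K$.*

*(ii) From an ESO formula $\Phi(t,\bar p)$ one can compute a Horn base $K_\Phi$ in the context $\mathcal C_\theta$ such that, for all $t<\theta$ and all relations $\bar P$ on $U$,*

$$\bar P\text{ extends to a }t\text{-admissible world for }K_\Phi\quad\text{iff}\quad\Phi(t',\bar P)\text{ holds for some }t'\le t.$$

*If all predicates in $\bar p$ are unary, $K_\Phi$ can be taken of width three.*

So, for $t<\theta$ and up to auxiliary predicates, PLFC defines precisely the ESO-definable families of classes of worlds that increase with $t$. This settles the effect of adding computable functions in this range of degrees.

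**Corollary 1 (Elimination of functions)** *Extend PLFC over $U$ by equality, by interpreted function symbols applied to precise terms, and by arbitrary further fuzzy constants. Assume that the functions and membership functions are computable, or just definable in second-order arithmetic. For every finite base $K$ in this language there is an ordinary Horn base $K'$ in $\mathcal C_\theta$ such that, for all $t<\theta$, the $t$-admissible worlds for $K$ are the restrictions of those for $K'$.*

By Proposition 1, $K$ and $K'$ entail the same ground clauses of weight at most $\theta$ in their common language.

## 5 ENTAILMENT AND REFUTATION

A formula of third-order arithmetic is $\Sigma^2_1$ if it has the form $\exists X\,\Psi$, where $X$ ranges over sets of reals and $\Psi$ quantifies only over natural numbers and reals. Negations of such formulas are $\Pi^2_1$. Real parameters are not allowed, and completeness refers to computable many-one reductions. Every set definable in second-order arithmetic belongs to both classes.

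**Theorem 3 (Complexity of entailment)** *Fix a rational $\alpha$ with $0<\alpha\le\theta$, and the context $\mathcal C_\theta$.*

*(i) The set of bases $K$ with $K\models(\bot,\alpha)$ is $\Pi^2_1$-complete, and remains so for Horn bases of width three.*

*(ii) The answer sets $\{a\in U:K\models(q(a),\alpha)\}$ are exactly the $\Pi^2_1$ subsets of $U$. Each is obtained from a consistent Horn base of width three.*

Because the bases in (ii) are consistent, the hardness does not come from allowing non-normalized distributions.

**Corollary 2 (Independence)** *There is a Horn base $K$ of width three in $\mathcal C_\theta$ that is consistent if the continuum hypothesis holds, and entails $(\bot,\theta)$ if it fails.*

Hence, if ZFC is consistent, it does not decide whether this finite base is consistent [Gödel, 1940; Cohen, 1963].

When a logic has no effective calculus, the usual remedy is an infinitary rule. For PLFC one might infer a clause from all its instances, or from all its versions with smaller weights. The next definition covers these remedies.

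**Definition 3 (Definable calculus)** *A definable calculus is a formula $\mathrm{Pr}(k,X)$ of second-order arithmetic with an additional predicate $X$ on reals. It refutes the base with code $k$ if $\mathrm{Pr}(k,X)$ holds for some set $X$.*

In particular, consider rules on clauses with real parameters, having up to continuum many premises, whose applicability is defined in second-order arithmetic relative to the set of premises. A derivation is a well-founded relation "is a premise of" on the real codes of clauses. It can be coded by a set $X$, and its well-foundedness can be expressed because one real codes a sequence of reals. So such rules form a definable calculus.

**Corollary 3** *For $0<\alpha\le\theta$ rational, no definable calculus refutes exactly those Horn bases of width three in $\mathcal C_\theta$ that entail $(\bot,\alpha)$.*

The worlds constructed in our proofs of these results attain all the suprema required of them. Therefore Sections 3–5 remain valid if a fuzzy constant is read as demanding a witness inside the appropriate cut.

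## 6 AUTOMATED DEDUCTION AT WIDTH TWO

At width two, a clause either has two variables and no fuzzy constant in its literals, or one variable and at most one fuzzy constant per literal, or no variable and at most two per literal. Variable weights and fuzzy constants may still interact, as in c1–c4. We replace worlds by finite objects.

**Definition 4 (Sketch)** *A sketch for $K$ is a finite structure $M$ for the predicates and precise constants of $K$, together with a nonempty interval $I_m\subseteq U$ for each $m\in M$, such that:*

1. *the intervals cover $U$, and the one-point intervals are pairwise different;*
2. *$I_m=\{c\}$ if $m$ interprets the precise constant $c$;*
3. *each fuzzy constant of $K$ is affine on each $I_m$.*

*Formulas are evaluated in $M$ as in a world, using the membership degrees $\hat F(m)=\sup_{I_m}F$. The sketch is $t$-admissible if, for every $(\varphi,f)\in K$, every $\bar m$ and all $a_i\in I_{m_i}$,*

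$$f(\bar a)>t\quad\text{implies}\quad M(\varphi(\bar m))\ge f(\bar a).$$

**Example 2** The base $\{(p(A),1),(\neg p(1),1)\}$ has a $0$-admissible sketch with two elements. One has interval $[0,1)$ and satisfies $p$. The other has interval $\{1\}$ and does not. No witness for $p(A)$ lies in the cut $[A]_1=\{1\}$. So the replacement of fuzzy constants by cuts in [Alsinet et al., 1999, Proposition 1] needs suprema to be attained, and we do not use it. □

**Proposition 4** *A base with a $t$-admissible sketch has a $t$-admissible world.*

**Proposition 5** *A base of width two with a $t$-admissible world has a $t$-admissible sketch. Its size is bounded by a number that is computable from the base and the context, independently of $t$.*

The proof adapts the "kings and court" construction for classical two-variable logic [Grädel et al., 1997]. The additional difficulties are that each real number can carry only one element, and that witnesses must not lose membership degree when they are moved.

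**Theorem 4 (Decidability)** *Given a base $K$ of width two and a trapezoidal context, $\mathrm{Inc}(K)$ is rational and can be computed. In particular, $K\models(\bot,\alpha)$ is decidable for rational $\alpha$.*

Together, Theorems 3 and 4 give the exact width at which refutation in $\mathcal C_\theta$, at degrees up to $\theta$, ceases to be decidable.

## 7 FUTURE WORK

Three questions remain. First, $\theta$ can be as close to 1 as we wish, but our construction does not reach refutation at degree 1. Second, we have not classified the contexts in which Theorem 2(ii) holds. Finally, the method of Theorem 4 enumerates sketches and is not meant to be efficient. It would be useful to know the exact complexity at width two and to have a terminating resolution procedure for it.

## APPENDIX: PROOFS

### A.1 PROOF OF PROPOSITION 1

We have $\max(t,v)\ge\beta$ iff $\beta>t$ implies $v\ge\beta$. Taking $t=1-\pi(w)$ gives the first assertion. Every world is 1-admissible. So, if $w$ is $t$-admissible, the distribution with value $1-t$ at $w$ and 0 elsewhere is a model. This gives (i) and (ii). For (iii), a world can have possibility 1 in a model exactly when it is 0-admissible, and raising the possibility of such a world to 1 in any model gives a normalized model. □

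### A.2 PROOF OF THEOREM 1

Let $w$ be $t$-admissible, with $t<\theta$. The weights in c1–c4 are always at least $\theta$. Moreover $A$ is affine and strictly increasing, and $B$ is affine and strictly decreasing. By (1), for $h\in\{g,n\}$ and every $x$, the set $\{u:r_h(x,u)\}$ is nonempty and

$$\inf\{u:r_h(x,u)\}\ \le\ h(x)\ \le\ \sup\{u:r_h(x,u)\}.\tag{2}$$

By c7 and c8,

$$e(x,y),\ r_h(x,u),\ r_h(y,v)\quad\text{imply}\quad e(u,v).\tag{3}$$

Call an interval $[a,b]$ with $a<b$ *bridged* if for every $\varepsilon>0$ there are $x<a+\varepsilon$ and $y>b-\varepsilon$ with $e(x,y)$. Nondegenerate subintervals of a bridged interval are bridged. So are its nondegenerate images under $g$ and $n$, as follows. Take $x,y$ as in the definition.

- For $g$, (2) gives $r_g(x,u)$ and $r_g(y,v)$ with $u<g(a)+3\varepsilon$ and $v>g(b)-3\varepsilon$. Then $e(u,v)$ by (3).
- For $n$, (2) gives $r_n(x,u)$ and $r_n(y,v)$ with $u>n(a)-2\varepsilon$ and $v<n(b)+2\varepsilon$. Then $e(v,u)$ by (3) and c6.

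Suppose that $e$ relates two different points. By c6, some dyadic interval $[i2^{-k},(i+1)2^{-k}]$ is bridged. If $k\ge1$, reflect it by $n$ if necessary, so that it lies in $[0,\frac12]$, and apply $g$. The result is a bridged dyadic interval of twice the length. Hence $[0,1]$ is bridged.

For every $\varepsilon>0$ we now have $e(x,y)$ with $x<\varepsilon$ and $y>1-\varepsilon$. By (2) there is $v<2\varepsilon$ with $r_n(y,v)$. For small $\varepsilon$ this falsifies an instance of c9 whose weight exceeds $t$, a contradiction.

With c5, this shows that $e$ is equality. By (3) with $x=y$, each $r_h$ is single-valued. By (2), it is the graph of $h$.

Conversely, take these relations and let $e_h=\{(h(y),y):y\in U\}$. Clauses c1–c4 hold by (1), and c5–c8 are immediate. If both literals of c9 are false, then $v=1-x$, so its weight is 0. □

### A.3 PROOFS OF PROPOSITIONS 2 AND 3

*Proposition 2.* The stated functions satisfy the equations. In any solution, the second equation gives $b_0x\le\frac12$, and then the first gives $b_0x=x/2$. The third determines $b_2$. The images of $b_0$ and $b_2$ cover $U$, so the next two equations determine $b_1$.

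Let $\delta\le1$ be the supremum of $|\mathrm{av}(x,y)-(x+y)/2|$. Every pair has the form $(b_ix,b_jy)$ with $i,j\in\{0,2\}$, and the equation for av gives $\delta\le\delta/2$. Thus $\delta=0$. The same argument applied to the last two equations identifies the product. □

*Proposition 3.* Consider a $t$-admissible world, with $t<\theta$. Theorem 1 fixes $e,r_g,r_n$. Since $A\ge\theta$ everywhere, a clause $(r(\bar y,A),\theta)$ says exactly that for all $\bar y$ some $u$ satisfies $r(\bar y,u)$. So group 1 makes each $r_h$ the graph of a total function. By induction on terms, group 2 makes $v_\tau$ contain the graph of $\tau$.

Fix $\bar x$ and $\gamma$. Some $u$ satisfies $c_\gamma(\bar x,u)$. If $u\ge\frac12$ then $\gamma^1(\bar x)$ holds, and if $u\le\frac12$ then $\gamma^0(\bar x)$ holds. By the last two clauses of group 3, $\gamma^i(\bar x)$ can hold only if $\gamma$ has truth value $i$ at $\bar x$. So the actual truth assignment $\nu$ satisfies $\bigwedge_\gamma\gamma^{\nu(\gamma)}(\bar x)$. By group 4, it satisfies $\chi$.

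Conversely, start with an interpretation satisfying $\forall\bar x\,\chi$ and the world of Theorem 1. Let $v_\tau$ be the graph of $\tau$. Let $c_\gamma$ be the graph of the $\{0,1\}$-valued truth function of $\gamma$, and let $\gamma^i$ hold where that value is $i$. This world is 0-admissible. The assertion about width follows by counting variables in the displayed clauses. □

### A.4 PROOF OF THEOREM 2

(i) Membership functions and weights are definable in $\mathfrak R$, and so are suprema of definable sets. Hence Definition 1 is a first-order condition on $t$ and the predicates of $K$. Quantify existentially over the predicates outside $\bar p$.

(ii) Take a new unary predicate $l$. Form the conjunction of the universally closed equations of Proposition 2 with

$$\exists t'\,\bigl(\Phi(t',\bar p)\wedge\forall x\,(l(x)\to E(x)>t')\bigr),\tag{4}$$

where $E(x)>t'$ is written out in the language of $\mathfrak R$. Treat $b_0,b_1,b_2,\mathrm{av},\cdot$ and the second-order variables of $\Phi$ as further symbols, and Skolemize. This gives a sentence $\forall\bar x\,\chi$. Put

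$$K_\Phi=K(\chi)\cup\{(l(x),E(x))\}.$$

Let $t<\theta$. By Propositions 2 and 3, an interpretation of $\bar p$ and $l$ extends to a $t$-admissible world iff (4) holds in $\mathfrak R$ and $l\supseteq\{x:E(x)>t\}$. Since $E$ takes every value in $[0,1]$, these conditions force $t'\le t$. Conversely, if $\Phi(t',\bar P)$ holds for some $t'\le t$, take $l=\{x:E(x)>t\}$.

To obtain width three we use pairing, as in [Tarski and Givant, 1987]. Add unary function symbols $j_1,j_2$, with their clauses of group 1, and the following clauses for $i=1,2$:

$$(\mathit{pair}(x_1,x_2,A),\theta),\qquad \mathit{pair}(x_1,x_2,z)\to r_{j_i}(z,x_i),$$

$$r_{j_i}(z,u)\wedge r_{j_i}(z',u)\to q_i(z,z'),\qquad q_1(z,z')\wedge q_2(z,z')\to e(z,z').$$

They are Horn and have width three. They can be satisfied exactly when $(j_1,j_2)$ is a bijection $U\to U^2$, and such bijections exist. Composing $j_1$ and $j_2$ gives, for each $k$, unary terms $j^k_1,\dots,j^k_k$ that form a bijection $U\to U^k$.

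Now rewrite $\forall\bar x\,\chi$ in three steps.

1. Replace each auxiliary predicate of arity at least two by an equation $h(\bar y)=1$, with $h$ new.
2. Replace the variables $x_1,\dots,x_k$ by $j^k_1(z),\dots,j^k_k(z)$.
3. Working from the inside out, replace each term $h(\tau_1,\dots,\tau_k)$ with $k\ge2$ by $h'(d(z))$, and add the conjuncts $j^k_i(d(z))=\tau_i$. The unary symbol $h'$ depends only on $h$, and $d$ is new for each occurrence.

Because the codings are bijective, the same interpretations of $\bar p$ and $l$ extend to models before and after the rewriting. If $\bar p$ is unary, the new sentence has one variable and only further symbols of arity at most one. Proposition 3 gives width three. □

### A.5 PROOFS OF THEOREM 3 AND THE COROLLARIES

We use two standard facts.

First, ESO formulas over $\mathfrak R$ and $\Sigma^2_1$ formulas translate effectively into each other. Indeed, a semialgebraic bijection interprets the real field on $(0,1)$. The set $\mathbb N$ can be introduced by an existential quantifier: it is the unique $N\subseteq[0,\infty)$ such that $N\cap[0,1)=\{0\}$ and $x\in N\leftrightarrow x+1\in N$ for $x\ge0$. In the other direction, finitely many relations and functions on reals can be coded by one set of reals.

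Second, the true $\Sigma^2_1$ sentences form a $\Sigma^2_1$-complete set, since a satisfaction relation is just one more set of reals. By diagonalization, this set is not $\Pi^2_1$.

*Corollary 1.* Under the hypotheses, $t$-admissibility for $K$ is first-order over the real field with $\mathbb N$ and the predicates of $K$. It is therefore an ESO condition, and it is monotone in $t$. Apply Theorem 2(ii). □

*Theorem 3.* Both upper bounds follow from Proposition 1 and Theorem 2(i).

For (i), let $\Phi$ be an ESO sentence. If it is true, $K_\Phi$ has a 0-admissible world. If it is false, $K_\Phi$ has no $t$-admissible world with $t<\theta$. So $K_\Phi\models(\bot,\alpha)$ iff $\Phi$ is false.

For (ii), let the ESO formula $\Sigma(y)$ define the complement of the given set. Apply Theorem 2(ii) to

$$\forall x\,q(x)\ \vee\ \exists y\,\bigl(\Sigma(y)\wedge\forall x\,(x\ne y\to q(x))\bigr),$$

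which is equivalent to an ESO formula. The first disjunct makes the resulting base consistent. For each $t<\theta$, there is a $t$-admissible world falsifying $q(a)$ iff $\Sigma(a)$ holds. Proposition 1 concludes the proof. □

*Corollary 2.* The continuum hypothesis is equivalent to the following $\Sigma^2_1$ sentence [Sierpiński, 1934]: there is $H:\mathbb R\times\mathbb N\to\mathbb R$ such that for all $x,y$, either $y\in H(x,\mathbb N)$ or $x\in H(y,\mathbb N)$.

We recall why. Given a well-ordering of $\mathbb R$ of type $\omega_1$, let $H(x,\cdot)$ enumerate $x$ and its predecessors. If instead $2^{\aleph_0}>\aleph_1$, take a set $X$ of $\aleph_1$ reals and a real $y\notin H(X,\mathbb N)$. The sentence would put $X$ inside the countable set $H(y,\mathbb N)$.

Now apply the construction in the proof of Theorem 3(i) to this sentence. □

*Corollary 3.* The set of bases refuted by a definable calculus is $\Sigma^2_1$. A $\Pi^2_1$-complete set is not. □

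### A.6 PROOF OF PROPOSITION 4

Choose pairwise disjoint countable dense subsets of the nondegenerate intervals $I_m$, avoiding the points of the one-point intervals. Define $\rho:U\to M$ by sending these sets and these points to their corresponding elements. Send each remaining point to any element whose interval contains it.

Let $p(\bar a)$ hold iff $p(\rho\bar a)$ holds in $M$. The supremum of $F$ on $\rho^{-1}(m)$ is $\hat F(m)$, because $F$ is affine on $I_m$. So every literal has the same value at $\bar a$ in this world as at $\rho\bar a$ in $M$. The world is therefore $t$-admissible. □

### A.7 PROOF OF PROPOSITION 5

Let $w$ be a $t$-admissible world for $K$. We count 0 among the precise constants of $K$.

**Zones, types and links.** Partition $U$ into finitely many points and open intervals, called *zones*, such that:

- each precise constant of $K$ is a zone;
- each fuzzy constant is affine on each zone;
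- on each zone, the order relations among the membership functions, the rationals in the weights and $t$ do not change.

The number of zones has a computable bound independent of $t$. A weight with one variable is affine on each zone. Whether a weight exceeds $t$ depends only on the zones of its arguments.

The *type* of a point $a$ consists of its zone and the truth values of the atoms whose arguments are among $a$ and the precise constants of $K$. The *link* of $(a,b)$ records the same truth values with both $a$ and $b$ allowed as arguments. We regard it as an assignment to atoms in two formal variables, and we allow $a=b$. A link is *legal* for a pair of types if it occurs in $w$ between points of those types.

**Requests.** Let $r$ be the number of literals of $K$ containing both a variable and a fuzzy constant. A *request at $a$* is such a literal with $a$ substituted for its variable. A *closed request* is a literal of $K$ with fuzzy constants and no variable. Requests with value 0 in $w$ will be ignored.

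The value of each request is approached along a sequence of witnessing pairs $(a_k,b_k)$. For a request at $a$, we have $a_k=a$ and $b_k$ fills the fuzzy position. For a closed request with one fuzzy position we put $a_k=0$. With two fuzzy positions, $a_k$ and $b_k$ fill them. Passing to a subsequence, assume that each coordinate is constant or injective, and that the two types and the link do not depend on $k$.

**Step 1: special points.** For each type and each of the two directions of $U$, list the points of that type in order, starting from the extreme one in that direction. Stop after $r+1$ points, or as soon as the remaining points have no extreme one. Let $S_1$ be the set of listed points. It contains the precise constants.

Call *protected* the sequences of the closed requests and of the requests at points of $S_1$. There are finitely many. Let $S$ consist of $S_1$ and the values of all constant coordinates of protected sequences. Points outside $S$ are *ordinary*. Thin the protected sequences so that their injective coordinates are ordinary and no ordinary point occurs in two of these sequences.

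**Step 2: new links to $S$.** For each ordinary point $a$, we modify its links to $S$. First *freeze* its link to $s\in S$ in two cases:

- $a$ and $s$ form a term of a protected sequence, which happens for at most one $s$;
- the sequence of some request at $a$ is constantly $(a,s)$.

Now consider each of the other requests at $a$ in turn. Let $F$ be its fuzzy constant. After dropping finitely many terms, all its witnesses $b_k$ are ordinary. Let $\sigma$ be their type and $\eta$ the link of $(a,b_k)$. Choose a direction in which $F$ is nondecreasing on the zone of $\sigma$.

- If the list for $\sigma$ and this direction has $r+1$ points, choose a point $s$ on it whose link to $a$ is not frozen. One exists, since at most $r$ links are frozen so far. Give $(a,s)$ the link $\eta$ and freeze it. This link is legal, and $F(s)\ge F(b_k)$ for all $k$.
- Otherwise *postpone* the request. In this case the ordinary points of type $\sigma$ have no extreme one in the chosen direction.

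Only links to points of $S_1$ are changed. Links to precise constants are never changed, since their types contain no ordinary points.

**Step 3: the sketch.** Put two ordinary points in the same *class* if they have the same type and the same new links to $S$. A class is *large* if it has at least two points. The elements of $M$ are:

- the points of $S$ and the one-point classes, with the corresponding one-point intervals;
- the triples $(Y,i,\eta)$, where $Y$ is a large class, $i\in\mathbb Z_3$ and $\eta$ is a link, with the convex hull of $Y$ as interval.

An element *represents* the points from which it comes, and it receives their type. Within $S$ use the links of $w$. Between $S$ and the other elements use the new links.

Next, let $m$ be a triple with middle entry $i$, or a one-point class, in which case put $i=0$. Give the pair $(m,(Y,i+1,\eta))$ the link $\eta$ whenever this is legal. No unordered pair is treated twice, since $i+2\ne i$ in $\mathbb Z_3$. Give all remaining pairs arbitrary legal links. Make all atoms involving three or more distinct non-constant elements false. We obtain:

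$(*)$ For every element $m$ outside $S$, every large class $Y$ and every link $\eta$ legal for their types, $m$ has link $\eta$ to some element representing $Y$.

Each interval lies in a zone, and the conditions of Definition 4 hold. The numbers of types and links, and hence $|S|$, the number of classes and $|M|$, have computable bounds independent of $t$.

**Step 4: requests do not lose value.** We claim that a request at $a$ has at least its original value in $M$, at every element representing $a$, and that closed requests also do not lose value. Note that $\hat F(m)\ge F(b)$ whenever $m$ represents $b$. There are four cases.

1. The witnessing pairs have a coordinate in $S$, and their links were not changed. Then each pair contributes at least as much in $M$. This covers protected sequences with a constant coordinate, all requests at points of $S\setminus S_1$, and requests at ordinary points with a constant witness in $S$.
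2. The request received a new link to some $s$ in Step 2. Then $F(s)\ge F(b_k)$ for all $k$, which suffices.
3. The request was postponed. The ordinary points of type $\sigma$ have no extreme one in the chosen direction, and they fall into finitely many classes. So one class $Y$ is cofinal among them. It is large, and $\sup_YF\ge F(b_k)$ for all $k$. Apply $(*)$.
4. The request is closed and both coordinates are injective. Along a subsequence, the coordinates lie in two fixed classes, possibly equal, which must be large. Apply $(*)$ to an element representing the first.

**Step 5: admissibility.** A clause with two variables has no fuzzy constants in its literals. Its truth depends only on the link, and whether its weight exceeds $t$ depends only on the zones. All links in $M$ are legal, including those from an element to itself. So these clauses satisfy Definition 4.

Consider a clause $(\varphi(x),f(x))$ and an element $m$ on whose zone $f>t$. Literals without fuzzy constants keep their values. By Step 4, therefore,

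$$M(\varphi(m))\ \ge\ w(\varphi(a))\ \ge\ f(a)$$

for every $a$ represented by $m$. Since $f$ is affine on the zone, $M(\varphi(m))\ge f(a)$ holds on the convex hull of these points, which is $I_m$. Clauses without variables are covered directly by Step 4. □

### A.8 PROOF OF THEOREM 4

Enumerate the finite structures within the bound of Proposition 5. For each, consider the assertion that there are intervals making it a $t$-admissible sketch. Take the endpoints as real variables, and use a finite disjunction to specify which endpoints are included. Membership functions and weights are piecewise linear with rational coefficients, so this assertion is a formula of linear real arithmetic with free variable $t$.

By Propositions 4 and 5, the disjunction of these formulas defines the set of $t\in[0,1]$ for which $K$ has a $t$-admissible world. Effective quantifier elimination for the ordered additive group of the reals [Ferrante and Rackoff, 1975] writes this set as a finite union of intervals with rational endpoints. Its infimum is $\mathrm{Inc}(K)$, and Proposition 1(ii) gives the decision procedure. □
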